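# Stein's Paradox for Portfolio Quality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quality of an estimated portfolio is taken to be its expected out-of-sample signal-noise ratio. For Gaussian returns with unknown mean and covariance, it is determined exactly when some estimator beats the sample Markowitz portfolio in every market at once. If expected returns are linear in some given features, this happens if and only if there are at least two assets and at least two features; the better estimator is constructed. With a constant mean, and the maximal signal-noise ratio known to lie in an interval, it happens if and only if that interval avoids both zero and infinity. A blend with any fixed benchmark then wins. For a constant mean such uniform gains are shown to be small. This yields a bound on quality which holds for every estimator, accounts for the unknown covariance, and is asymptotically attained.

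## 1 Introduction

For $p$ assets whose returns have mean $\mu$ and covariance $\Sigma$, the ratio of expected return to risk, or signal-noise ratio, is largest for the Markowitz portfolio
$$w_*=\Sigma^{-1}\mu,$$
where it equals $\zeta=\sqrt{\mu^\top\Sigma^{-1}\mu}$. [1] The portfolio obtained by plugging in sample moments is widely distrusted. [2, 3] Many proposed repairs appeal to Stein's paradox, by which a biased estimator can beat the sample mean whatever the truth may be. [4, 5]

Uniform improvements are known for other criteria. Rescaling the plug-in portfolio improves its mean-variance utility [6], and shrinkage improves the sample minimum variance portfolio. [7] Neither result bears on the signal-noise ratio, which ignores scale and depends on the mean. Its distribution for the plug-in portfolio is known [8], and blends with a benchmark have been tuned by plug-in or asymptotic arguments [9, 10], but we know of no finite-sample comparison valid in every market.

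Pav [11] bounded the expected signal-noise ratio of a portfolio estimated from $n$ Gaussian observations by
$$\frac{\sqrt n\,\zeta^2}{\sqrt{p-1+n\zeta^2}}.\tag{1.1}$$
He extended the bound to returns whose mean is linear in $k$ features, and suggested that the problem has no bias-variance tradeoff. His assumptions force an estimator's performance to depend on the market only through $\zeta$, which excludes typical shrinkage rules. The bound also charges nothing for estimating $\Sigma$.

In this paper all estimators are allowed to compete. Call the sample Markowitz portfolio *admissible* over the markets with $a\le\zeta\le b$ if no estimator does at least as well in all of them and better in one. For non-random features and every $n\ge p+k$, the answer is as follows. The case $k=1$ is that of a constant mean.

| | $k=1$ | $k\ge2$ |
|---|---|---|
| $p=1$ | admissible | admissible |
| $p\ge2$ | admissible if and only if $a=0$ or $b=\infty$ (Theorems 2.1, 3.1) | one estimator is strictly better in every market (Theorem 5.1) |

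The last entry is the main result: Stein's paradox does hold for the signal-noise ratio, beginning at two assets and two features. Section 4 replaces (1.1) by an asymptotically sharp bound on what any estimator can guarantee.

The prior of Section 2 is adapted from Kiefer and Schwartz [12], and Theorem 2.1 is a close relative of their results on tests and classification. Its use of distant alternatives follows Stein. [13] Section 3 uses a triangular group, as in [4, 14]. Section 5 turns around a classical observation, that an estimator too rough to be a Bayes rule is inadmissible. [15] Here the plug-in estimator is too smooth.

## 2 Portfolio signal-noise ratio

Until Section 5, the sample consists of $n>p\ge2$ independent draws from $N(\mu,\Sigma)$. A *market* is a pair $(\mu,\Sigma)$ with $\mu\neq0$ and $\Sigma$ positive definite. Write $\mathcal M(a,b)$ for the markets with $a\le\zeta\le b$, always assumed non-empty. The signal-noise ratio of $w\ne0$ is
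$$q(w)=\frac{w^\top\mu}{\sqrt{w^\top\Sigma w}}\in[-\zeta,\zeta].$$
An *estimator* is any non-zero measurable function $w$ of the sample and of independent randomization. Its *quality* is $\bar q(w)=E\,q(w)$. The symbol $E_0$ denotes expectation when the mean is zero and $\Sigma=I$.

An orthogonal transformation in time turns the sample into independent vectors $X\sim N(\theta,\Sigma)$, where $\theta=\sqrt n\mu$, and $\varepsilon_1,\dots,\varepsilon_{n-1}\sim N(0,\Sigma)$. Put
$$S=\sum_i\varepsilon_i\varepsilon_i^\top,\qquad M=S+XX^\top,\qquad \hat w=M^{-1}X.$$
Then $\hat w$ is a positive multiple of $S^{-1}X$, so it is the sample Markowitz portfolio.

The square root in $q$ can be traded for one more observation. If $y\sim N(0,\Sigma)$ is independent of everything else, regressing $\mu^\top\Sigma^{-1}y$ on $w^\top y$ gives
$$\bar q(w)=\sqrt{\pi/2}\;E\big[\operatorname{sgn}(w^\top y)\,\mu^\top\Sigma^{-1}y\big].\tag{2.1}$$

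Fix $c>0$, and for $\eta\in\mathbb R^p\setminus\{0\}$ consider the market
$$\Sigma^{-1}=I+\eta\eta^\top,\qquad \Sigma^{-1}\mu=c\eta,\qquad \zeta^2=\frac{c^2|\eta|^2}{1+|\eta|^2}.$$
Weight these markets by the finite measure
$$\Omega_c(d\eta)=(1+|\eta|^2)^{-(n+1)/2}e^{n\zeta^2/2}\,d\eta.$$
With $M_+=M+yy^\top$, the density of the sample and $y$ relative to the standard normal law is
$$(1+|\eta|^2)^{(n+1)/2}\exp\big(-\tfrac12\eta^\top M_+\eta+c\sqrt n\,\eta^\top X-\tfrac12n\zeta^2\big).$$
Given the sample and $y$, therefore,
$$\eta\sim N(\eta_0,M_+^{-1}),\qquad \eta_0=c\sqrt n\,M_+^{-1}X,\qquad \eta_0^\top y=\frac{c\sqrt n\,\hat w^\top y}{1+y^\top M^{-1}y}.\tag{2.2}$$
In particular, $\eta_0^\top y$ has the sign of $\hat w^\top y$. Integrating (2.1) over $\eta$ gives
$$\int\big(\bar q(\hat w)-\bar q(w)\big)\,d\Omega_c=C_{n,p}\,c^2\,E_0\left[\frac{e^{nc^2X^\top M_+^{-1}X/2}}{\sqrt{\det M_+}}\,|y^\top M_+^{-1}X|\;\mathbf 1\{\operatorname{sgn}w^\top y\ne\operatorname{sgn}\hat w^\top y\}\right],\tag{2.3}$$
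with $C_{n,p}>0$.

Suppose $w$ is not almost surely a positive multiple of $\hat w$. Then the right side is positive, so $w$ loses in some market with $\zeta<c$. The right side also tends to infinity with $c$. But if $w$ never lost when $\zeta\ge a$, the left side would be at most
$$2a\,e^{na^2/2}\int(1+|\eta|^2)^{-(n+1)/2}d\eta$$
for every $c$. We have shown the following.

**Theorem 2.1.** *An estimator which is not almost surely a positive multiple of $\hat w$ has strictly lower quality than $\hat w$ in markets with arbitrarily small $\zeta$, and in markets with arbitrarily large $\zeta$. Hence $\hat w$ is admissible over $\mathcal M(a,b)$ if $a=0$ or $b=\infty$.*

## 3 Improving on the Markowitz portfolio

Those extreme markets are the only obstacle. Fix any benchmark portfolio $v\ne0$, and put
$$\hat w_1=\frac{v^\top X}{v^\top Mv}\,v,\qquad r_1=\frac{(v^\top X)^2}{v^\top Mv},\qquad r=X^\top M^{-1}X.$$
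The statistics $r_1\le r<1$ are increasing functions of the squared sample Sharpe ratios of $v$ and $\hat w$.

**Theorem 3.1.** *Let $0<a\le b<\infty$. There is a polynomial $h$ such that*
$$\inf_{\mathcal M(a,b)}\Big\{\bar q\big(\hat w+h(r_1,r)\,\hat w_1\big)-\bar q(\hat w)\Big\}>0.$$

*Proof.* Write $(x)_j$ for the rising factorial, and set
$$\beta=\frac{p-1}2,\qquad d=\frac{n-p+1}2,\qquad \gamma=\frac{n+1}2.$$

*Step 1: separation.* Change basis so that $v=e_1$. For $h$ continuous on $[0,1]^2$, let $w_\epsilon=\hat w+\epsilon h(r_1,r)\hat w_1$. This estimator is equivariant under invertible linear maps of the returns which merely rescale the first coordinate. We may therefore take $\Sigma=I$ and $\theta=(\sqrt\alpha,\sqrt\tau,0,\dots,0)^\top$. With $\lambda=\alpha+\tau$, the parameters range over the compact set
$$\mathcal K=\{\alpha,\tau\ge0:\ na^2\le\lambda\le nb^2\}.$$

We have $|\hat w_1|^2M_{11}=r_1\le r\le|\hat w|^2\operatorname{tr}M$. Since $n\ge3$, it follows that $E[|\hat w_1|^2/|\hat w|^2]$ is bounded on $\mathcal K$. The first-order Taylor remainder of $w\mapsto w/|w|$ at any increment $u$ is $O(|u|^2/|w|^2)$. So, uniformly on $\mathcal K$,
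$$\sqrt n\,\big(\bar q(w_\epsilon)-\bar q(\hat w)\big)=\epsilon\,G_h(\alpha,\tau)+O(\epsilon^2).$$
Here $G_h$ is continuous, being a uniform limit of continuous functions, and $h\mapsto G_h$ is linear and bounded in the supremum norms.

It suffices to find $h$ with $G_h>0$ on $\mathcal K$, for we can then approximate $h$ by a polynomial and take $\epsilon$ small. Suppose there is none. By the Hahn–Banach and Riesz theorems, some probability measure $\Pi$ on $\mathcal K$ satisfies
$$\int G_h\,d\Pi=0\quad\text{for every continuous }h.\tag{3.1}$$
Put $d\tilde\Pi=e^{-\lambda/2}d\Pi$.

*Step 2: a generating function.* Let $Y$ be the $(n+1)\times p$ matrix with rows $X,\varepsilon_1,\dots,\varepsilon_{n-1},y$, and let $V=Y\theta$. Let $e,e'$ be the first and last basis vectors of $\mathbb R^{n+1}$. By (2.1),
$$\sqrt n\,\bar q(w_\epsilon)=\sqrt{\pi/2}\;e^{-\lambda/2}E_0\big[\operatorname{sgn}(w_\epsilon^\top y)\,(V^\top e')\exp(V^\top e)\big].$$
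Let $P_1$ project onto the first column of $Y$, and $P_1+P_2$ onto the column space of $Y$. By equivariance, $w_\epsilon^\top y$ is a function of $(P_1,P_2)$.

Under $E_0$, the squared lengths $U_i=|P_iV|^2$ have the representation
$$U_1=(\sqrt\alpha\,\chi_{n+1}+\sqrt\tau\,Z)^2,\qquad U_2=\tau\chi^2_n,\tag{3.2}$$
where $Z$ is standard normal and the three variables are independent. By rotation invariance in $\mathbb R^{n+1}$, the pair $(U_1,U_2)$ is independent of $(P_1,P_2)$. Given both pairs, the directions of $P_1V$ and $P_2V$ are independent and uniform in the respective ranges. Hence
$$\int E_0\big[\exp(V^\top z)\mid P_1,P_2\big]\,d\tilde\Pi=\Psi(|P_1z|^2,|P_2z|^2),$$
where $\Psi$ is the entire function
$$\Psi(u_1,u_2)=\sum_{i,j\ge0}\frac{u_1^iu_2^j}{4^{i+j}\,i!\,j!\,(1/2)_i(\beta)_j}\int E_0[U_1^iU_2^j]\,d\tilde\Pi.$$
Differentiating at $z=e$ in the direction $e'$ gives
$$\int\sqrt n\,\bar q(w_\epsilon)\,d\Pi=\sqrt{\pi/2}\;E_0[\operatorname{sgn}(w_\epsilon^\top y)\,D],\qquad D=2\Psi_1\,e^\top P_1e'+2\Psi_2\,e^\top P_2e',\tag{3.3}$$
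with the partial derivatives $\Psi_i$ evaluated at $(|P_1e|^2,|P_2e|^2)$.

The variable $D$ is bounded and, given the sample, continuous in $y$. On the hyperplane $\hat w^\top y=0$ we have $M_+^{-1}X=\hat w$, so $e^\top(P_1+P_2)e'=0$ and $e^\top(P_1+P_2)e=r$. On that hyperplane, then,
$$D=\frac{2X_1y_1}{M_{11}+y_1^2}\,F(x,r),\qquad x=\frac{X_1^2}{M_{11}+y_1^2}\le r_1,\qquad F(x,r)=(\Psi_1-\Psi_2)(x,r-x).$$

Now differentiate (3.3) at $\epsilon=0$. Given the sample, the sign changes with probability $O(\epsilon|\hat w_1|/|\hat w|)$, so dominated convergence applies. With $y$ now standard normal on the hyperplane, the result is
$$\int G_h\,d\Pi=E_0\left[\frac{h\,(\hat w_1^\top y)\,D}{|\hat w|}\right]=E_0\left[h(r_1,r)\,F(x,r)\,\frac{2X_1^2y_1^2}{|\hat w|\,M_{11}(M_{11}+y_1^2)}\right].$$
The last fraction is almost surely positive, and $(r_1,r)$ has a positive density on $0<r_1<r<1$.

If the entire function $F$ were not zero, factoring out the largest power of $x$ would show that it has a strict constant sign on some rectangle $(0,\delta)\times(r_0-\delta,r_0+\delta)$ inside this triangle. A non-negative bump $h$ supported there would contradict (3.1). So $F\equiv0$, and $\Psi$ is a function of $u_1+u_2$.

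*Step 3: moments.* Let $m_{l,j}=\int\alpha^l\tau^j\,d\tilde\Pi$. From (3.2),
$$E_0U_1^i=2^i(1/2)_i\sum_{l\le i}\binom il\frac{(\gamma)_l}{(1/2)_l}\alpha^l\tau^{i-l},\qquad E_0U_2^j=(2\tau)^j(n/2)_j.$$
Step 2 therefore gives constants $c_s$ such that
$$\sum_{l\le i}\binom il\frac{(\gamma)_l}{(1/2)_l}\,m_{l,s-l}=c_s\frac{(\beta)_{s-i}}{(n/2)_{s-i}}=c_s\,E\,T^{s-i},\qquad0\le i\le s,$$
where $T\sim\mathrm{Beta}(\beta,d)$. This system is triangular, and $T^{s-i}=\sum_l\binom il(1-T)^lT^{s-l}$. Thus, for some constants $c_s'$,
$$m_{l,j}=c'_{l+j}\,\frac{(1/2)_l\,(d)_l\,(\beta)_j}{(\gamma)_l}.\tag{3.4}$$

*Step 4: no non-zero measure on $\mathcal K$ has these moments.* Put $D_\alpha=\alpha\partial_\alpha$, $D_\tau=\tau\partial_\tau$, and
$$\mathcal L=\alpha(D_\alpha+\gamma)(D_\tau+\beta)-\tau(D_\alpha+\tfrac12)(D_\alpha+d).$$
By (3.4), $\int\mathcal L\phi\,d\tilde\Pi=0$ for every monomial $\phi$. By approximation in $C^2$, the same holds for every $\phi$ smooth near $\mathcal K$. With $t=\alpha/\lambda\in[0,1]$, direct computation gives
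$$\mathcal L\lambda^{-\kappa}=\lambda^{1-\kappa}\Big[-\kappa t(t+\beta-1)+\beta\gamma t-\tfrac d2(1-t)\Big].$$
If $p\ge3$, the bracket is at most $-\kappa t^2+(\beta\gamma+d/2)t-d/2$. For large $\kappa$ this is negative for all $t$, a contradiction.

If $p=2$, then $\beta=1/2$ and $\gamma=d+1$. Let $\mathcal J(\phi)=\int(D_\alpha+d)\phi\,d\tilde\Pi$. By (3.4), $\mathcal J(\alpha^l\tau^j)=d\,c'_{l+j}(1/2)_l(1/2)_j$. Hence, for polynomials and then for all smooth $\phi$,
$$\mathcal J(\phi)=\mathcal J(\bar\phi),\qquad \bar\phi(\lambda)=\int_0^\lambda\frac{\phi(\lambda-u,u)}{\pi\sqrt{u(\lambda-u)}}\,du.$$
Take $\phi=\alpha^{-d}H(\tau)$ near $\mathcal K$, with $H$ smooth and compactly supported in $(0,na^2/2)$. Then $\mathcal J(\phi)=0$. As $H$ is arbitrary, $\mathcal J$ annihilates $(\lambda-u)^{-d-1/2}$ for each small constant $u>0$. Expanding in $u$, it annihilates $\lambda^{-d-1/2}$ times any polynomial in $1/\lambda$. Such functions approximate $1$ in $C^1$ near $\mathcal K$. But $\mathcal J(1)=d\,\tilde\Pi(\mathcal K)>0$. ∎

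## 4 Diversification

We next show how little can be gained uniformly. First consider the quality of $\hat w$ itself; compare [8]. Take $\Sigma=I$. For fixed $x$, the angle $\vartheta$ between $S^{-1}x$ and $x$ is acute, and $\tan^2\vartheta$ is a ratio of independent $\chi^2_{p-1}$ and $\chi^2_{n-p+1}$ variables. (For $x=e_1$ it equals $|S_{22}^{-1}S_{21}|^2$, and Hotelling's distribution applies. [16]) By symmetry,
$$\bar q(\hat w)=\zeta\,\kappa\,E\cos\vartheta,\qquad \kappa=E\frac{\theta^\top X}{|\theta||X|},\qquad E\cos^2\vartheta=\frac{n-p+1}n.\tag{4.1}$$

The Cramér–Rao argument of [11] bounds $\kappa$. Take $\theta$ along $e_1$ and $u=X/|X|$. Differentiating $Eu=\kappa\theta/|\theta|$ in $\theta_j$ gives $E[u_jX_j]=\kappa/|\theta|$ for $j\ge2$. So $1=E|u|^2\ge\kappa^2(1+(p-1)/|\theta|^2)$, and
$$\bar q(\hat w)\le\frac{\sqrt{n-p+1}\;\zeta^2}{\sqrt{p-1+n\zeta^2}}.\tag{4.2}$$

From here on, normalize $\Omega_c$ to be a probability measure. An estimator can be much better than $\hat w$ only on a very small set of markets.

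**Lemma 4.1.** *For every estimator $w$, and every set $\mathcal A$ with $\Omega_c(\mathcal A)>0$,*
$$\frac1{\Omega_c(\mathcal A)}\int_{\mathcal A}\big(\bar q(w)-\bar q(\hat w)\big)\,d\Omega_c\le2c\sqrt{\frac\pi n\log\frac1{\Omega_c(\mathcal A)}}.$$

*Proof.* Under the posterior (2.2), let $P$ be the probability of $\mathcal A$, and let $\eta_0+\Delta$ be the mean of $\eta$ given $\eta\in\mathcal A$. Since $\eta_0^\top y$ has the sign of $\hat w^\top y$, (2.1) bounds the left side by $c\sqrt{2\pi}\,E[\,|\Delta^\top y|\mid\mathcal A\,]$.

Jensen's inequality gives $e^{u^\top\Delta}\le P^{-1}\exp(u^\top M_+^{-1}u/2)$ for every $u$. Taking $u=M_+\Delta$ yields $\Delta^\top M_+\Delta\le2\log(1/P)$. Also $E[1/P\mid\mathcal A]=1/\Omega_c(\mathcal A)$.

Finally, $\Delta$ depends only on $(X,M_+)$, while $\varepsilon_1,\dots,\varepsilon_{n-1},y$ are exchangeable given $(\eta,X)$. Thus
$$E[(\Delta^\top y)^2\mid\mathcal A]\le\frac1nE[\Delta^\top M_+\Delta\mid\mathcal A]\le\frac2n\log\frac1{\Omega_c(\mathcal A)}.\qquad∎$$

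**Theorem 4.2.** *Let $w$ be any estimator, and let $\zeta_0>0$.*

*(a) In some market with $\zeta=\zeta_0$,*
$$\bar q(w)\le\frac{\sqrt{n-p+1}\;\zeta^2+6\zeta\sqrt{(1+\zeta^2)\log(n+n\zeta)}}{\sqrt{p-1+n\zeta^2}}.$$

*(b) For $0<\delta<1$, in some market with $|\zeta^2/\zeta_0^2-1|\le\delta$,*
$$\bar q(w)\le\bar q(\hat w)+\frac{2\zeta}{e^\Lambda-1},\qquad\Lambda=\frac{\delta^2}8\Big(p-1+\frac{2n\zeta_0^4}{1+\zeta_0^2}\Big).$$

*Proof.* Put $\lambda=n\zeta^2$ and $\lambda_0=n\zeta_0^2$. Under $\Omega_c$, the density of $\zeta$ on $(0,c)$ is proportional to $e^{\ell(\lambda)}$, where
$$2\ell(\lambda)=(p-1)\log\lambda+(n-p-1)\log(nc^2-\lambda)+\lambda.$$
Choose $c^2=\zeta_0^2(n-2+\lambda_0)/(p-1+\lambda_0)$. Then the concave function $\ell$ is largest at $\lambda_0$.

(a) By unimodality, the set $\mathcal A=\{|\zeta-\zeta_0|\le\epsilon c\}$ has probability at least $\epsilon$. By the lemma, the advantage $\bar q(w)-\bar q(\hat w)$ is at most $2c\sqrt{\pi\log(1/\epsilon)/n}$ in some market of $\mathcal A$.

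Rescale the mean of that market so that $\zeta=\zeta_0$. This does not change the function $(q(w)-q(\hat w))/\zeta\in[-2,2]$, and moves the law of the sample by at most $\sqrt n\,\epsilon c/2$ in total variation. So the advantage changes by at most $2(1+\sqrt n\zeta_0)\epsilon c$. With $1/\epsilon=n(1+\zeta_0)$, the total is at most $6c\sqrt{\log(1/\epsilon)/n}$. Now use (4.2).

(b) Let $H(u)=u-\log(1+u)$, so that $H(u)\ge u^2/(2+2|u|)$. For $n>p+1$ and $u=\pm\delta$ within the support,
$$\ell(\lambda_0)-\ell(\lambda_0+u\lambda_0)=\frac{p-1}2H(u)+\frac{n-p-1}2H\Big(-\frac{p-1+\lambda_0}{n-p-1}u\Big)\ge\Lambda.$$
For $n=p+1$ only $u=-\delta$ occurs, and the left side is at least $(p-1+\lambda_0)\delta/2\ge\Lambda$.

Under the probability measure proportional to $\zeta\,d\Omega_c$, the density of $\lambda$ is proportional to $e^\ell$. By concavity, the mass outside the stated range is at most $e^{-\Lambda}$. By (2.3), $(\bar q(w)-\bar q(\hat w))/\zeta$ has non-positive mean under this measure, and it is at least $-2$ everywhere. Its mean within the range is thus at most $2/(e^\Lambda-1)$. ∎

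Part (a) also holds when $p\ge n\ge3$, with $p$ replaced by $n-1$. Take the remaining assets to be independent standard normal noise. They enter (2.1) only through the sign, where they act as randomization.

**Corollary 4.3.** *If $n\to\infty$ and $p/n\to\rho<\infty$, then for each fixed $\zeta>0$,*
$$\sup_w\ \inf_{\mathcal M(\zeta,\zeta)}\bar q(w)\ \longrightarrow\ \zeta^2\sqrt{\frac{(1-\rho)_+}{\rho+\zeta^2}}.$$

*Proof.* The upper bound is Theorem 4.2(a). For $\rho<1$ it is attained by $\hat w$, by (4.1) and the law of large numbers. For $\rho\ge1$, a fixed portfolio with a random sign has quality zero. ∎

Thus (1.1) is too generous by the factor $\sqrt{1-\rho}$, and no method of covariance estimation recovers that factor in every market. Suppose diversification works fully, so that $\zeta^2=s\rho$ for a constant $s$. Then the limit of (1.1) increases with $\rho$. The best guarantee, however, is $s\sqrt{\rho(1-\rho)_+/(1+s)}$, which falls once there are more than half as many assets as observations.

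## 5 Generalizations

### 5.1 Conditional portfolio signal-noise ratio

Now let the returns be independent $N(Bf_i,\Sigma)$, for $1\le i\le n$. The features $f_i\in\mathbb R^k$ are non-random, their second moment $\Gamma=n^{-1}\sum f_if_i^\top$ is invertible, and $n\ge p+k$. A market is a pair $(B,\Sigma)$ with $B\ne0$. The investor holds $Wf_i$, for a $p\times k$ matrix $W$. Following [11], put
$$Q(W)=\frac{\operatorname{tr}(W^\top B\Gamma)}{\sqrt{\operatorname{tr}(W^\top\Sigma W\Gamma)}},\qquad\zeta^2=\operatorname{tr}(B^\top\Sigma^{-1}B\Gamma),\qquad\bar Q(W)=E\,Q(W).$$

A linear change of features makes $\Gamma=I$. Let $\Theta=\sqrt nB$, and let $X$ be its least squares estimate. The columns of $X-\Theta$ are independent $N(0,\Sigma)$. The residual sum of squares $S$ is an independent Wishart matrix on $n-k$ degrees of freedom. Up to scale, the sample Markowitz coefficient is $\hat W=S^{-1}X$.

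For $k=1$ this is the problem of Sections 2 and 3. For $p=1$, take $\Sigma=1$ and $\Theta$ uniform on a sphere. The posterior mean is a positive multiple of $X$, so $\hat W$ is the unique Bayes direction and is admissible over every range. One entry of the table remains.

Put $M=S+XX^\top$ and $r=\min(p,k)$. Let $1>z_1>\dots>z_r>0$ be the singular values of $M^{-1/2}X$, with right singular vectors $v_1,\dots,v_r$.

**Theorem 5.1.** *Let $p\ge2$, $k\ge2$ and $n\ge p+k$. There is a bounded function $\varphi$, given by (5.8) and depending only on $n,p,k$, such that*
$$\tilde W=\hat W\big(I+\varphi(z_1,\dots,z_r)\,v_2v_2^\top\big)$$
*satisfies $\bar Q(\tilde W)>\bar Q(\hat W)$ for every $B\ne0$ and every $\Sigma$.*

The estimator changes only the weight on the second canonical component of $\hat W$. The true risk of that component, relative to the first, has a power-law tail. As a result its marginal value is not smooth as $z_2\to0$: a high derivative blows up, with the same sign in every market. An oscillating $\varphi$ collects that derivative.

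### 5.2 Proof of Theorem 5.1

Both estimators are equivariant under changes of asset basis, so take $\Sigma=I$. Matrix norms and inner products are Frobenius. Put
$$L=|\Theta|,\qquad \nu=n-p+2\ge4,\qquad R(W)=\langle\Theta,W\rangle/|W|=\sqrt n\,Q(W).$$
Fix a smooth $\psi\ge0$, compactly supported in $(1,2)$, with integral one. Below, $c$ and $C$ denote positive constants depending only on $n,p,k,\psi$.

*Step 1: coordinates.* Under $E_0$, the matrix $M$ is Wishart on $n$ degrees of freedom. It is independent of $M^{-1/2}X$, whose law is invariant under left and right rotations. The singular values have density proportional to [16]
$$\prod_iz_i^{|p-k|}(1-z_i^2)^{(n-p-k-1)/2}\prod_{i<j}(z_i^2-z_j^2).\tag{5.1}$$
We may therefore write
$$M=AA^\top,\qquad X=\sum_{i\le r}z_iA_iv_i^\top,\qquad\hat W=\sum_{i\le r}h_ia_iv_i^\top,\qquad h_i=\frac{z_i}{1-z_i^2}.$$
Here $A$ is a $p\times p$ matrix with density proportional to $|\det A|^{n-p}e^{-|A|^2/2}$. Its columns are $A_i$, and $a_i$ is the dual basis. The frame $(v_i)$ is uniform, and $A$, $(v_i)$, $(z_i)$ are independent. By the symmetry $A\mapsto-A$,
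$$\sqrt n\,e^{L^2/2}\big(\bar Q(\tilde W)-\bar Q(\hat W)\big)=E_0\big[\sinh\langle\Theta,X\rangle\,\{R(\tilde W)-R(\hat W)\}\big].\tag{5.2}$$
From now on $E$ averages over $A$ and $(v_i)$ only.

For $i\ge2$, project $A_1$ and $A_i$ onto the plane orthogonal to all the other columns. Call the lengths of the projections $\kappa_i$ and $s_i$, respectively. In that plane $a_1,a_i$ are dual to the two projections, so
$$|a_i|/|a_1|=\kappa_i/s_i\le|A|/s_i.\tag{5.3}$$
Polar coordinates in the plane show that $s_i\sim\chi_\nu$, independently of $(A_1,a_1,\kappa_i,|A|^2-s_i^2)$. Similarly $|A_1|\sim\chi_n$, independently of the direction of $A_1$ and of the other columns.

*Step 2: two estimates.* Let $\xi_i=A_i^\top\Theta v_i$ and $m(z)=E\cosh(z\xi_1)$. Then
$$cL^2\le m'(z)/m(z)\le C(1+L)^2,\qquad\tfrac14\le z\le\tfrac12.\tag{5.4}$$
Indeed, $E[|\xi_1|/|A_1|]$ is a norm of $\Theta$, and so is at least $cL$. Jensen's inequality gives $m(z)\ge E\cosh(czL\chi_n)\ge e^{c^2z^2L^2/2}$. Also $m(1)\le Ee^{L\chi_n}\le Ce^{L^2}$. Since $\log m$ is convex and vanishes at zero, (5.4) follows.

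Next, for fixed $K$ and $C_0$, the same range of $z$, and $0<\sigma\le1/(2C_0)$,
$$E\Big[\cosh(z\xi_1)\,e^{C_0\sigma L|A|}(1+|A|)^K\Big(1+\sum_{i\ge2}s_i^{1/2-\nu}\Big)\Big]\le C_K(1+L)^Ke^{4C_0\sigma L^2}m(z).\tag{5.5}$$
On $\{|A|\le4L\}$ this follows from the independence of $s_i$ and $\xi_1$, and from $Es_i^{1/2-\nu}<\infty$. On the complement, the first two factors have product at most $e^{|A|^2/4}$. The contribution there is at most a constant, while $m\ge1$.

Fix $z_1=z\in[\frac14,\frac12]$ and a small $\sigma>0$. Use $t=(h_2/h_1)^2$ as a coordinate in place of $z_2$, and restrict attention to the box
$$\sigma^2<t<2\sigma^2,\qquad3^{-i}<z_i/\sigma^{\nu+1}<2\cdot3^{-i}\quad(3\le i\le r).\tag{5.6}$$
Put
$$\mathcal T=L^2(1+L)^K(1+|A|)^K\cosh(z\xi_1)\,e^{C_0\sigma L|A|},\qquad\mathcal E=L^2(1+L)^{2K}e^{4C_0\sigma L^2}m(z),$$
where $K\ge1$ and $C_0$ are large constants depending only on $n,p,k$. By (5.5), the expectation of $\mathcal T(1+\sum s_i^{1/2-\nu})$ is at most $C\mathcal E$. We enlarge $K$ finitely many times without comment.

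*Step 3: the marginal value of the second component.* Suppose $|\varphi|\le C\sigma^{\nu+1}$. Given the singular values, the right side of (5.2) is
$$\varphi\,\big\{g(t)+O(\sigma^{\nu+1}\mathcal E)\big\},\qquad g(t)=E\big[\sinh\langle\Theta,X\rangle\,h_2\,\partial_{h_2}R(\hat W)\big]_{z_3=\dots=z_r=0}.$$
To see this, apply the mean value theorem in $\varphi$ and in $z_3,\dots,z_r$. Every intermediate $W$ has $|W|\ge|a_1|/4$. We also have $|\nabla R|\le L/|W|$, $|\nabla^2R|\le CL/|W|^2$, and $|\sinh x|\le|x|\cosh x$. By (5.3), the error in the braces is at most the expectation of $C\sigma^{\nu+1}\mathcal T(1+\sum s_i^{-2})$, and $2\le\nu-\frac12$.

Put $q_i=a_i^\top\Theta v_i/|a_i|$ and $\varrho=\kappa_2/s_2$. When $z_3=\dots=z_r=0$,
$$R(\hat W)=\frac{q_1+q_2\varrho\sqrt t}{\sqrt{1+\varrho^2t}}.$$
Differentiate, and average over the sign of $v_2$. With $\Phi(x)=-x(1+x)^{-3/2}$, this gives
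$$g(t)=E\Big[\Big(q_1\sinh(z\xi_1)\cosh(z_2\xi_2)-\frac{q_2}\varrho\cosh(z\xi_1)\frac{\sinh(z_2\xi_2)}{\sqrt t}\Big)\Phi(\varrho^2t)\Big].$$

*Step 4: the singular derivative.* We claim that, for $\sigma^2<t<2\sigma^2$,
$$(-\partial_t)^\nu g(t)\ge t^{-\nu/2}\big(cL^2m(z)-Ct^{1/4}\mathcal E\big).\tag{5.7}$$

Both $z_2^2$ and $z_2/\sqrt t$ are analytic in $t$ near zero, uniformly in $z$. Also $|q_i|\le L$ and $|\xi_i|\le L|A|$. So the factor multiplying $\Phi$ has the form
$$q_1\sinh(z\xi_1)+tF_0(t)+\varrho^{-1}F_1(t),$$
where $F_0,F_1$ and their first $\nu$ derivatives are at most $C\mathcal T$ in absolute value.

The last two terms are negligible. We have $|\Phi(\varrho^2t)|\le\min(1,\varrho^2)$, and $|\partial_t^l\Phi(\varrho^2t)|\le C\min(\varrho^2,1/t)^l$ for $1\le l\le\nu$. Leibniz's rule, applied separately for $\varrho\le1$ and $\varrho>1$, gives
$$\big|\partial_t^\nu\big[(tF_0+\varrho^{-1}F_1)\Phi(\varrho^2t)\big]\big|\le C\mathcal T\big(1+\min(\varrho,t^{-1/2})^{2\nu-1}\big)\le C\mathcal T\,(1+\varrho^{\nu-1/2})\,t^{1/4-\nu/2}.$$
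By (5.3) and (5.5), the expectation is at most $Ct^{1/4-\nu/2}\mathcal E$.

For the first term, write $(-\partial_t)^\nu\Phi(\varrho^2t)=t^{-\nu}\,\Xi(\varrho^2t)$. Since $\Phi=2x\partial_x(1+x)^{-1/2}$, and $x\partial_x$ commutes with $x^\nu\partial_x^\nu$,
$$\Xi=2x\,\Xi_0',\qquad\Xi_0(x)=(1/2)_\nu\,x^\nu(1+x)^{-\nu-1/2}.$$
Integrate out $s_2\sim\chi_\nu$, substituting $x=\kappa_2^2t/s_2^2$. For a constant $c_\nu>0$,
$$E_{s_2}\Xi(\varrho^2t)=c_\nu(\kappa_2^2t)^{\nu/2}\int_0^\infty x^{-\nu/2-1}e^{-\kappa_2^2t/(2x)}\,\Xi(x)\,dx=c_\nu(\kappa_2^2t)^{\nu/2}\big(I_\nu+O(\kappa_2^2t)\big).$$
The error bound uses $|\Xi(x)|\le C\min(1,x^\nu)$ and $\nu\ge4$. Integration by parts shows that
$$I_\nu=\int_0^\infty x^{-\nu/2-1}\Xi\,dx=\nu\int_0^\infty x^{-\nu/2-1}\Xi_0\,dx>0.$$

It remains to bound $E[q_1\sinh(z\xi_1)\kappa_2^\nu]$ from below. Let $\omega=1/(|a_1||A_1|)>0$ be the cosine of the angle between $a_1$ and $A_1$. By Step 1 and rotation invariance, the pair $(\omega,\kappa_2/|A_1|)$ is independent of $A_1$. Given this pair and $A_1$, the mean of $a_1/|a_1|$ is $\omega A_1/|A_1|$. Hence
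$$E[q_1\sinh(z\xi_1)\kappa_2^\nu]=c\,E\big[|A_1|^{\nu-1}\xi_1\sinh(z\xi_1)\big]\ge c\,m'(z)\ge cL^2m(z).$$
The first inequality is Chebyshev's association inequality, since $E[\xi_1\sinh(z\xi_1)\mid|A_1|]$ increases with $|A_1|$. The second is (5.4). This proves (5.7).

*Step 5: the estimator.* Let $\mathfrak p$ be the density of $(z_1,t,z_3,\dots,z_r)$ under $E_0$. By (5.1), $\mathfrak p\ge c\sigma^{D}$ on the box (5.6), for some $D\ge0$ depending only on $n,p,k$.

No single $\sigma$ makes the right side of (5.7) positive for every $L$, so we let the box shrink as $z_1$ rises to $\frac12$. For $z_1=\frac12-u$ with $0<u<\frac14$, set $\sigma=\sigma_0u^{2K}$, and define
$$\varphi=\frac{\sigma^{D+\nu+1}\,\psi^{(\nu)}(t/\sigma^2)}{\mathfrak p}\ \text{ on the box (5.6)},\qquad\varphi=0\ \text{ elsewhere}.\tag{5.8}$$
Then $|\varphi|\le C\sigma^{\nu+1}$, as Step 3 requires. Integrating by parts $\nu$ times and using (5.7),
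$$\int\psi^{(\nu)}(t/\sigma^2)\,g(t)\,dt=\sigma^{2\nu}\int\psi(t/\sigma^2)\,(-\partial_t)^\nu g\,dt\ge\sigma^{\nu+2}\big(cL^2m(z_1)-C\sigma^{1/2}\mathcal E\big).$$
The error of Step 3 adds $O(\sigma^{\nu+3}\mathcal E)$, which is absorbed. Now integrate over the remaining singular values. With $D_1=D+2\nu+3+(r-2)(\nu+1)$, the quantity (5.2) is at least
$$L^2\int_0^{1/4}\sigma^{D_1}\,m(\tfrac12-u)\Big[c-C\sigma^{1/2}(1+L)^{2K}e^{4C_0\sigma L^2}\Big]du.$$

By (5.4),
$$e^{-C(1+L)^2u}\le m(\tfrac12-u)/m(\tfrac12)\le e^{-cL^2u}.$$
Take $\sigma_0$ small enough that $4C_0\sigma\le cu/2$, with $c$ as in the last display. Put $j=2KD_1$, and divide by $L^2\sigma_0^{D_1}m(\frac12)$. The positive term is at least
$$c\int_0^{1/4}u^je^{-C(1+L)^2u}\,du\ge c\,(1+L)^{-2j-2}.$$
The negative term is at most
$$C\sigma_0^{1/2}(1+L)^{2K}\int_0^{1/4}u^{j+K}e^{-cL^2u/2}\,du\le C\sigma_0^{1/2}(1+L)^{-2j-2}.$$
These constants depend on neither $\Theta$ nor $\sigma_0$. One sufficiently small $\sigma_0$ therefore makes (5.2) positive for every $\Theta\ne0$. ∎

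## 6 Examples

### 6.1 Equal weights

Take $v=(1,\dots,1)^\top$ in Theorem 3.1. An investor who accepts that $10^{-6}\le\zeta\le10^6$ can blend the sample Markowitz portfolio with equal weights so as to gain in every such market. This includes markets where the equal weight portfolio has zero expected return. By Theorem 2.1, the same blend loses in some market below that range, and in some market above it.

### 6.2 Seasonal means

Let two assets have one mean in summer and another in winter, with a common unknown covariance. The features are the two seasonal indicators. By Theorem 5.1, the seasonal Markowitz portfolios built from the pooled covariance can be improved upon in every market, with no knowledge of $\zeta$.

## 7 Discussion

Theorems 3.1 and 5.1 decide whether a uniform improvement exists, and are not offered as trading advice. The estimator of Theorem 5.1 departs from $\hat W$ only on a rare event, and its gain is minute. The polynomial in Theorem 3.1 comes from a separation argument, and Theorem 4.2(b) shows that its uniform margin over a range of fixed width is exponentially small in $n$.

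Nor does Section 4 say that shrinkage is useless. It says that, with a constant mean, an appreciable gain must come from a correct belief about the market, such as a factor structure or a good benchmark. Theorem 4.2 remains true for any larger class of return distributions which contains the Gaussian markets. The two domination theorems use normality.

### 7.1 Future work

1. Theorem 5.1 applies conditionally to random features independent of the noise, if $Q$ is computed from their sample second moment. In [11] it is computed from their population second moment. We have not settled admissibility in that version.
2. How large can the uniform gain be when $k\ge2$, particularly when $p$ and $k$ are both comparable to $n$?
3. By Theorem 3.1, $\hat w$ is not exactly minimax over $\mathcal M(\zeta,\zeta)$. Which estimator is?
4. Does the classification survive long-only constraints or trading costs?
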